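# Bitrate-Constrained Learners: A Short Proof of Worst-Case Risk Generalization for BR-DRO

Claude

*Autonomous unpublished manuscript*

## Abstract

A model trained against an adversary that re-weights its data is useful only if its robustness carries over from the sample to the population. Setlur et al. (2023) give such a guarantee for Bitrate-Constrained DRO (BR-DRO), in which the adversary must stay within a KL budget of a fixed prior. Their proof combines a PAC-Bayes theorem, a separately derived reverse inequality, a covering number bound and a union bound over the cover. We prove their oracle inequality by bounding one integral from above and from below. The upper bound is Markov's inequality. The lower bound is Jensen's inequality on a shrunken copy of the learner's convex parameter set. The argument takes about a page, imports no concentration or covering theorem, and gives explicit constants. We also show that the conventions left implicit in the original statement cannot be dropped.

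## 1 Introduction

When the proportions of sub-populations change after training, a model with low average loss can become unreliable. Distributionally robust optimization (DRO) guards against this by letting an adversary re-weight the training distribution. Setlur et al. (2023) proposed limiting this adversary to weights that can be described in $\gamma$ nats relative to a prior. Their main theorem (their Theorem 5.1) concerns a learner with $d$ parameters trained on $n$ samples. It says that the learner's worst-case risk exceeds the optimum by roughly $\sqrt{(\gamma+d\log n)/n}$.

The existing proof treats the two players with different tools. It (i) fixes the learner and applies McAllester's PAC-Bayes theorem to the adversary; (ii) derives the opposite inequality from Hoeffding's bound, the Donsker–Varadhan formula and a Chernoff bound; (iii) invokes a covering number estimate for the learner's parameters and dual threshold; and (iv) takes a union bound over the cover. This raises a question: *Can one elementary estimate control both players at once?*

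It can, because the learner also has a small bitrate. Shrinking a convex set in $\mathbb R^d$ by a factor $t$ towards one of its points keeps it inside the set and retains a fraction $t^d$ of the volume. Locating a learner to relative precision $t$ therefore costs $d\log(1/t)$ nats, which we add to the adversary's $\gamma$.

Our contribution is a self-contained proof of the theorem built on this observation (Appendix A.1). One exponential moment replaces all four steps above. The proof gives coefficient one on the optimal risk and two-sided uniform convergence, and it holds for every prior and every norm on the parameters. We also give counterexamples showing that the conventions of the original proof, which we share, are necessary.

## 2 Related Work

We know of no proof of this theorem other than the original. Each tool we use is known, and our part is to combine them for this objective.

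**PAC-Bayes bounds.** Applying Markov's inequality to a prior average and then changing measure is the standard PAC-Bayes argument (McAllester, 1998; Catoni, 2007). Our Jensen step is the easy half of the Donsker–Varadhan formula, and our moment estimate is the convexity argument of Hoeffding (1963). We derive both where they are used. Kakade et al. (2008) control relative entropy balls through Rademacher complexity. That route would also need symmetrization, a bounded differences inequality and a separate treatment of the learner.

**Volume in place of covers.** The shrunken-copy argument appears in the analysis of universal portfolios by Blum & Kalai (1999), and for general convex sets in Hazan et al. (2007). Closest to our proof is Lee et al. (2024), who use the same uniform prior and shrunken posterior in a PAC-Bayes argument for likelihood-ratio confidence sequences. Zhivotovskiy (2024) replaces nets by uniform priors in random matrix bounds, and Alquier (2024) records the $\sqrt{d\log n/n}$ rate given by uniform priors. We take the product of such a prior with the adversary's prior.

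**Generalization for robust objectives.** Bounds for the conditional value at risk (CVaR) are available through uniform convergence (Lee et al., 2020), PAC-Bayes (Mhammedi et al., 2020) and conditional mutual information (Futami & Fujisawa, 2026). Their CVaR bounds measure the complexity of the learner and place no bitrate constraint on the adversary.

## 3 Preliminaries

This section fixes the setting of Setlur et al. (2023) and records the statement to be proved.

**Notation.** Examples $z=(x,y)$ have law $P$, and $\hat P_n$ is the empirical law of $n$ independent examples. The predictor with parameter $\theta$ has measurable loss $\ell_\theta(z)=l(h_\theta(x),y)$. The prior $\pi$ is a data-independent distribution over weight functions $v:\mathcal X\times\mathcal Y\to[0,1]$, with $(v,z)\mapsto v(z)$ measurable. We write $\log_+=\max\{\log,0\}$.

**Definition 3.1** (bitrate-constrained class). For $\gamma\ge0$, let $\mathcal W(\gamma)=\{\mathbb E_{v\sim\rho}[v]:\mathrm{KL}(\rho\,\|\,\pi)\le\gamma\}$.

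**Assumption 3.2** (learner). The parameter set $\Theta\subset\mathbb R^d$ is nonempty and convex, with diameter $B<\infty$ in some norm. For each $z$, the map $\theta\mapsto\ell_\theta(z)$ takes values in $[0,M]$ and is $L$-Lipschitz in that norm, where $M,L>0$.

**Bitrate-Constrained CVaR DRO.** For a level $\alpha_0\in(0,1]$ and a threshold $\eta$, set

$$
R(\theta,\eta,w)=\frac1{\alpha_0}\mathbb E_P[(\ell_\theta-\eta)w]+\eta,
\qquad
F(\theta,\eta)=\sup_{w\in\mathcal W(\gamma)}R(\theta,\eta,w).
$$

Replacing $P$ by $\hat P_n$ defines $\hat R$ and $\hat F$. The optimal risk $\mathcal L^*_{\rm cvar}(\gamma)$ is the infimum of $F$ over $\Theta\times[0,M]$. The plug-in estimate $(\hat\theta,\hat\eta)$ is any minimizer of $\hat F$ over the same set.

**The original guarantee.** For $\gamma>0$, Setlur et al. (2023) state that with probability at least $1-\delta$,

$$
F(\hat\theta,\hat\eta)\lesssim\mathcal L^*_{\rm cvar}(\gamma)+\frac M{\alpha_0}\sqrt{\frac K{2n-1}},
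\qquad
K=\gamma+\log\frac1\delta+(d+1)\log_+\frac{L^2n}{\gamma}+\log n. \tag{1}
$$

We have made explicit three conventions that their proof (their Appendix C.3) uses but their statement omits.

1. The set $\Theta$ is bounded, as their covering lemma requires, and $\lesssim$ hides its scale.
2. The threshold lies in $[0,M]$. Their objective is displayed with $\eta\in\mathbb R$, but their proof covers only $\Theta\times[0,M]$.
3. The covering term is nonnegative. They print $\log(L^2n/\gamma)$, which agrees with (1) whenever $L^2n\ge\gamma$.

Proposition 5.3 shows that the statement is false if any one of these is dropped.

## 4 Bitrate-Constrained Learners

Before stating the result, we explain what each variable in the game costs.

**How many nats does a learner need?** Let $\mu$ be the uniform distribution on $\Theta$, taken within its affine hull, which has dimension $k\le d$. For $\theta\in\Theta$ and $t\in(0,1]$, define $S_\theta=(1-t)\theta+t\Theta$. Convexity gives $S_\theta\subset\Theta$, and scaling gives

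$$
\mu(S_\theta)=t^k\ge t^d,
\qquad
\|u-\theta\|\le tB\quad\text{for all }u\in S_\theta. \tag{2}
$$

So if the empirical risk is inaccurate at one learner, it is almost as inaccurate on a set of prior mass at least $t^d$. This holds even when $\theta$ is on the boundary.

**The threshold needs one bit.** The error $\hat R-R$ is affine in $\eta$. Its absolute value on $[0,M]$ is therefore largest at $0$ or $M$, and only these two thresholds need attention.

**One prior for both players.** We average the exponentiated absolute error over $\mu\otimes\pi$ at the two thresholds. This average is unlikely to be large, while a single inaccurate triple $(\theta,\eta,w)$ forces it to be large. The total cost is $\gamma$ for the adversary, $d\log(1/t)$ for the learner, and $\log4$ for the threshold and the sign of the error.

## 5 Theoretical Analysis

We first state the generalization guarantee, then extend it to arbitrary thresholds, and finally examine the conventions of Section 3. All proofs are in Appendix A.

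**Worst risk estimation bounds.** We leave the shrinkage factor $t$ free. One choice of it gives (1).

**Theorem 5.1** (worst-case risk generalization). *Under Assumption 3.2, fix $\delta\in(0,1)$ and $t\in(0,1]$, and let*

$$
A=\gamma+d\log\frac1t+\log\frac4\delta,
\qquad
\varepsilon=\frac M{\alpha_0}\sqrt{\frac{2A}n}+\frac{2tLB}{\alpha_0}.
$$

*With probability at least $1-\delta$,*

$$
|\hat R-R|\le\varepsilon\ \text{ on }\ \Theta\times[0,M]\times\mathcal W(\gamma),
\qquad\text{and}\qquad
F(\hat\theta,\hat\eta)\le\mathcal L^*_{\rm cvar}(\gamma)+2\varepsilon. \tag{3}
$$

*In particular, for $\gamma>0$ and $n\ge2$, with probability at least $1-\delta$,*

$$
F(\hat\theta,\hat\eta)\le\mathcal L^*_{\rm cvar}(\gamma)+6\Big(1+\frac BM\Big)\frac M{\alpha_0}\sqrt{\frac K{2n-1}}. \tag{4}
$$

Equation (4) is the original guarantee with an explicit constant. Rescaling the norm so that $B=M$ makes the constant $12$ and replaces $L$ by $LB/M$ inside the logarithm. For a single sample, (4) holds trivially when $\delta\le1/2$, since the excess risk never exceeds $2M/\alpha_0$.

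Equation (3) gives slightly more. The choice $t=\min\{1,M/(LB\sqrt n)\}$ bounds the excess risk by an absolute constant times

$$
\frac M{\alpha_0}\sqrt{\frac{\gamma+d\log_+(LB\sqrt n/M)+\log(4/\delta)}n}.
$$

This has $d$ in place of $d+1$, has no separate $\log n$ term, and stays finite as $\gamma\to0$.

**Unrestricted thresholds.** The two endpoints also control every real threshold. Let $\kappa(\eta)=|1-\eta/M|+|\eta/M|$, which equals $1$ on $[0,M]$.

**Corollary 5.2** (real thresholds). *When (3) holds, every minimizer $(\tilde\theta,\tilde\eta)$ of $\hat F$ over $\Theta\times\mathbb R$ satisfies*

$$
F(\tilde\theta,\tilde\eta)\le F(\theta,\eta)+\big(\kappa(\tilde\eta)+\kappa(\eta)\big)\varepsilon
\qquad\text{for all }(\theta,\eta)\in\Theta\times\mathbb R.
$$

*If $\alpha_0<1$ and $\mathcal W(\gamma)$ contains the constants $0$ and $1$, as the unconstrained CVaR class does, then allowing $\eta\in\mathbb R$ changes neither the optimal risk nor the plug-in estimates.*

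**Necessity of the conventions.** No proof of (1) can dispense with the three conventions.

**Proposition 5.3** (counterexamples). *The guarantee (1) is false under each of the following changes:*

1. *The hidden constant is required to be independent of $B/M$.*
2. *The threshold ranges over $\mathbb R$, with a hidden constant depending only on $B/M$.*
3. *The function $\log_+$ is replaced by $\log$, with a hidden constant depending only on $B/M$, even if $K>0$ is required.*

## 6 Conclusion

We proved the main generalization theorem for BR-DRO by giving the learner a prior alongside the adversary's. The costs of the two players then add inside one exponential moment, and Markov's and Jensen's inequalities complete the argument.

**Limitations.** Like the original bound, ours grows with the number of parameters and has a logarithmic factor on that term. We make no claim that its dependence on $n$ or $\alpha_0$ is optimal. We do not treat the further results of Setlur et al. (2023) on kernel adversaries and online solvers.

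## Appendix Outline

Appendix A.1 contains the whole proof of the main theorem. Appendices A.2 and A.3 prove the two supplementary statements and are not needed for it.

## A Omitted Proofs

### A.1 Proof of Theorem 5.1

**Setup.** Define the normalized error

$$
G(\theta,\eta,w)=\frac{\alpha_0}M(\hat R-R)(\theta,\eta,w)=\frac1M\big(\mathbb E_{\hat P_n}-\mathbb E_P\big)\big[(\ell_\theta-\eta)w\big].
$$

It is linear in $w$ and affine in $\eta$. Since $0\le w\le1$, it is $(2L/M)$-Lipschitz in $\theta$. With $\mu$ uniform on $\Theta$ and $\lambda=\sqrt{2nA}$, we bound the random variable

$$
Z=\sum_{\eta\in\{0,M\}}\mathbb E_{u\sim\mu}\,\mathbb E_{v\sim\pi}\,e^{\lambda|G(u,\eta,v)|}
$$

from above and from below.

**Upper bound.** Fix $u$, $v$ and $\eta\in\{0,M\}$. The function $(\ell_u-\eta)v/M$ takes values in $[0,1]$ if $\eta=0$, and in $[-1,0]$ if $\eta=M$. Hence $G(u,\eta,v)$ is the average of $n$ independent copies of a centered variable $X\in[-1,1]$.

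For real $s$, convexity gives $e^{sX}\le\cosh s+X\sinh s$, so $\mathbb Ee^{sX}\le\cosh s\le e^{s^2/2}$. Taking $s=\pm\lambda/n$ and using independence,

$$
\mathbb E\,e^{\lambda|G|}\le\mathbb E\,e^{\lambda G}+\mathbb E\,e^{-\lambda G}\le2e^{\lambda^2/(2n)}=2e^A.
$$

By Fubini's theorem, $\mathbb EZ\le4e^A$. By Markov's inequality, with probability at least $1-\delta$,

$$
Z\le(4/\delta)\,e^A. \tag{5}
$$

**Lower bound.** This step holds for every sample. Take any $\theta\in\Theta$, $\eta\in\{0,M\}$ and $w=\mathbb E_{v\sim\rho}[v]$ with $\mathrm{KL}(\rho\|\pi)\le\gamma$. For each $u\in\Theta$,

$$
\mathbb E_{v\sim\pi}\,e^{\lambda|G(u,\eta,v)|}
\ \ge\ \mathbb E_{v\sim\rho}\exp\Big(\lambda|G(u,\eta,v)|-\log\frac{d\rho}{d\pi}(v)\Big)
\ \ge\ e^{\lambda|G(u,\eta,w)|-\gamma}.
$$

The first inequality discards the set where $d\rho/d\pi=0$. The second is Jensen's inequality together with $\mathbb E_{v\sim\rho}G(u,\eta,v)=G(u,\eta,w)$.

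Now integrate with respect to $\mu$ over $S_\theta=(1-t)\theta+t\Theta$. By (2), this subset of $\Theta$ has mass at least $t^d$ and lies within distance $tB$ of $\theta$. Therefore

$$
Z\ \ge\ t^d\exp\Big(\lambda\Big(|G(\theta,\eta,w)|-\frac{2tLB}M\Big)-\gamma\Big). \tag{6}
$$

**Combining the bounds.** Suppose (5) holds. Taking logarithms in (5) and (6) gives

$$
|G(\theta,\eta,w)|\le\frac{2A}\lambda+\frac{2tLB}M=\frac{\alpha_0}M\,\varepsilon
$$

for all $\theta\in\Theta$, $w\in\mathcal W(\gamma)$ and $\eta\in\{0,M\}$. Since $G$ is affine in $\eta$, the same bound holds for all $\eta\in[0,M]$. This is the first half of (3).

Taking suprema over $w$ gives $|\hat F-F|\le\varepsilon$ on $\Theta\times[0,M]$. For every $(\theta,\eta)$ in this set,

$$
F(\hat\theta,\hat\eta)\le\hat F(\hat\theta,\hat\eta)+\varepsilon\le\hat F(\theta,\eta)+\varepsilon\le F(\theta,\eta)+2\varepsilon. \tag{7}
$$

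The infimum over $(\theta,\eta)$ gives the second half of (3).

**Choice of $t$.** Let $t=\min\{1,\sqrt{\gamma/(L^2n)}\}$. Then $\log(1/t)=\frac12\log_+(L^2n/\gamma)$. For $n\ge2$ we have $\log4\le2\log n$, so $A\le2K$. Also $tL\le\sqrt{\gamma/n}\le\sqrt{K/n}$. Hence

$$
2\varepsilon\le\frac{4(M+B)}{\alpha_0}\sqrt{\frac Kn}\le\frac{6(M+B)}{\alpha_0}\sqrt{\frac K{2n-1}},
$$

which proves (4). ∎

### A.2 Proof of Corollary 5.2

For every real $\eta$,

$$
G(\theta,\eta,w)=(1-\eta/M)\,G(\theta,0,w)+(\eta/M)\,G(\theta,M,w).
$$

So (3) gives $|\hat F-F|(\theta,\eta)\le\kappa(\eta)\varepsilon$, and the first claim follows as in (7).

Now suppose that $0,1\in\mathcal W(\gamma)$ and $\alpha_0<1$. For $\eta\le0$, the weight $w=1$ attains the supremum, so $F=\mathbb E_P[\ell_\theta]/\alpha_0+(1-1/\alpha_0)\eta$ is strictly decreasing in $\eta$. For $\eta\ge M$, the weight $w=0$ attains it, so $F=\eta$ is strictly increasing. The same holds for $\hat F$. Every threshold outside $[0,M]$ is thus strictly worse than the nearest endpoint. ∎

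### A.3 Proof of Proposition 5.3

All three examples have $d=1$. We specify the losses directly. They arise from the convex loss $l(y',y)=|y'-y|$ with labels $y=0$ and predictors $h_\theta=\ell_\theta$. Each example refutes (1) even if the hidden constant also multiplies $\mathcal L^*_{\rm cvar}(\gamma)$.

**Scale of $\Theta$.** Let $\gamma=1$ and let $\pi$ be the point mass at the constant weight $\alpha_0$, so that $F(\theta,\eta)=\mathbb E_P[\ell_\theta]$. Let $P$ be uniform on $2n$ points, and list the $n$-element subsets of these points as $T_1,\dots,T_N$. On $\Theta=[0,NM]$, set $\ell_0=M/n$ and $\ell_{jM}=M\mathbf 1_{T_j}$ for $1\le j\le N$, and interpolate linearly. These losses satisfy Assumption 3.2 with $L=1$.

Every sample misses some $T_j$, so the plug-in estimate has zero empirical loss. For $\theta<M$ the loss is positive everywhere, so $\hat\theta\ge M$ and its risk is $M/2$. But $\mathcal L^*_{\rm cvar}(\gamma)\le M/n$, so for fixed $\delta$ and $\alpha_0$ the right side of (1) is $M\cdot o(1)$ as $n\to\infty$.

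**Range of $\eta$.** Let $n$ be odd and $q=1/(2n+2)$. Give three points $a,b,c$ probabilities $\frac12-q$, $\frac12$ and $q$. Take $\Theta=[0,1]$, $M=L=1$, $\alpha_0=\frac12$, and $\ell_\theta=\mathbf 1_{\{a\}}$ for all $\theta$. Let $\pi$ be uniform on $\{\mathbf 1_{\{a\}},\mathbf 1_{\{b\}}\}$ and let $\gamma=\log2$, so that $\mathcal W(\gamma)$ is the segment between these two weights. Then

$$
F(\theta,\eta)=\max\{1-2q+2q\eta,\ 0\},
$$

whose minimum over real $\eta$ is $0$.

With probability at least $1-nq>\frac12$, the sample avoids $c$. In that case put $s=2\hat P_n(a)-1$, and note that $|s|\ge1/n$ because $n$ is odd. We have $\hat F(\theta,\eta)=\max\{1+s-s\eta,\ s\eta\}$, whose unique minimizing threshold is

$$
\tilde\eta=\frac12+\frac1{2s}\ge\frac{1-n}2.
$$

Thus $F(\theta,\tilde\eta)\ge1-q(n+1)=\frac12$. For $\delta=\frac12$, however, the right side of (1) tends to zero as $n\to\infty$.

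**Sign of the logarithm.** Take $\Theta=[0,1]$, $\ell_\theta=0$, $M=\gamma=1$, $\alpha_0=\frac12$, $n=2$ and $\delta=\frac1{32}$. Let $\pi$ be the point mass at $\mathbf 1_T$, where $P(T)=\frac14$. Then $F(\theta,\eta)=\eta/2$ and $\mathcal L^*_{\rm cvar}(\gamma)=0$.

With probability $\frac1{16}>\delta$, both examples fall in $T$. Then $\hat F(\theta,\eta)=-\eta$, so $\hat\eta=1$ and the excess risk is $\frac12$. Every $L>0$ is a valid Lipschitz constant here. With $\log$ in place of $\log_+$, we can choose $L$ to make $K$ positive and arbitrarily small, which contradicts (1). ∎
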